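\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Can queue feedback be made scalable in the Rate Control Protocol (RCP)?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An RCP router sets its rate from two signals, rate mismatch and queue size. With the first alone, one fixed gain is known to make the proportionally fair protocol locally stable on every network, but a backlog is not cleared at full utilization. We ask whether this scalability can be retained when the second signal is used. We work with the fluid model that has an explicit non-negative queue, heterogeneous propagation delays and no queueing delay. We first show that, for every pair of positive gains, RCP is unstable on some two-link network, under both max-min and proportional fairness. We then show that, under proportional fairness with a positive queue target, the choice of linear router law is not to blame. Every law that has integral action on the queue, is meromorphic at zero frequency, and depends only on a bounded neighborhood of its link is linearly unstable on some network. This remains true if sources extrapolate the advertised rate by any fixed fraction of a round-trip time smaller than one. Finally, we show that one full round-trip time is enough. If sources extrapolate this far, and routers scale the queue gain using the third moment of the round-trip times, then an explicit range of gains makes every non-degenerate equilibrium of every network locally exponentially stable. This holds for both fairness criteria and for all queue targets, including zero.
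\end{abstract}

\section{Introduction}

A service system that reports its congestion to its users must allow for the age of the report. In the Internet this age differs from one user to another by orders of magnitude, and no router knows the whole network. A congestion control algorithm is therefore called \emph{scalable} if one choice of its dimensionless parameters gives local stability for all topologies, capacities and delays. Scalable algorithms are known when each link integrates its excess load once \cite{vinnicombe,pwdl,krv}. A link that also steers its queue to a target has to integrate twice, since the queue is itself the integral of the excess load. This is the structure of the Rate Control Protocol (RCP) \cite{dukkipati}, of the aggregate controller in XCP \cite{katabi}, and of the queue management schemes REM and PI \cite{rem,pi}.

Abuthahir, Raina and Voice \cite{source} asked whether RCP should use the queue at all. They studied one link with one delay, in the small-buffer model of Kelly, Raina and Voice \cite{krv}, where the queue is replaced by its stationary mean at the current load. Their linear analysis did not favor either design. Their bifurcation analysis showed that the queue term can make the Hopf bifurcation sub-critical, and they recommended removing it. They left multiple bottlenecks and heterogeneous delays as open directions. Further single-link comparisons appear in \cite{effect,twodelays,global}. In the small-buffer model the queue term is a static function of the load, so there is no second integrator, and local stability conditions for general networks are available \cite{krv,voiceraina}.

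In this paper we take up the question for networks, and we keep the queue as a state variable, as in the original definition of RCP. Less is known about this model. Balakrishnan et al.\ \cite{bala} analyzed a single bottleneck, and showed that the constraint that the queue be non-negative changes the stability region. Andrew, Wydrowski and Low \cite{andrew} gave an example in which heterogeneous delays destabilize XCP. For general networks, passivity gives convergence of second-order link laws in the absence of delay \cite{wenarcak}. Paganini et al.\ \cite{pwdl} keep queues empty by giving up a fraction of the capacity, and their dynamic source law uses a network-wide bound on the round-trip times. We know of no earlier result that decides whether queue feedback can be scalable.

We first prove that RCP with queue feedback is not scalable for any gains (Theorem~\ref{thm:rcp}). Two links suffice, and the proof takes the non-negativity of the queue into account. We then consider proportional fairness with positive queue targets, and allow the routers any linear law with integral action on the queue, subject to a mild regularity condition. The law may depend on everything within a fixed number of hops. No such law is scalable, unless the sources predict at least one round-trip time ahead (Theorem~\ref{thm:local}). Lastly, we show that this much prediction suffices. We give a small modification of RCP that keeps both forms of feedback, uses only local information, and is scalable for every queue target (Theorem~\ref{thm:positive}). In the setting of Theorem~\ref{thm:local}, the threshold is thus exactly one round-trip time.

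Several of our tools have antecedents. Prediction is a classical remedy for delay, and Mascolo \cite{mascolo} applied the Smith predictor to congestion control. Tegling, Bamieh and Sandberg \cite{tegling} showed that consensus laws with three or more integrators lose stability in growing networks; the easy case of Theorem~\ref{thm:local} has the same cause. The proof of Theorem~\ref{thm:positive} combines the route-by-route factorization used in \cite{vinnicombe,pwdl,krv} with a homotopy in the manner of Megretski and Rantzer \cite{megretski} and an argument of Datko \cite{datko}.

Section 2 describes the model. Section 3 treats RCP, without and with queue feedback. Section 4 treats general link laws, and Section 5 the modified protocol. Section 6 summarizes the results and their limits.

\section{Model Description}

A network has finitely many links $j$, with capacities $C_j$, and finitely many routes $r$. Route $r$ is a set of links and carries $n_r$ flows. For $j\in r$, the delay from the source to $j$ is $T_{rj}\ge0$, the return delay is $T_{jr}\ge0$, and $T_{rj}+T_{jr}=T_r>0$ is the round-trip time. As in \cite{krv,source}, queueing delay is neglected. Link $j$ advertises a rate $R_j(t)$, and a flow on route $r$ is offered
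\[
X_r(t)=\Big(\sum_{j\in r}R_j(t-T_{jr})^{-1}\Big)^{-1}
\qquad\text{or}\qquad
X_r(t)=\min_{j\in r}R_j(t-T_{jr}).
\]
The first rule gives proportional fairness \cite{krv}, and the second max-min fairness \cite{dukkipati}. The total rate on route $r$ and the load on link $j$ are
\begin{equation}\label{eq:source}
x_r(t)=n_rX_r(t)\left(\frac{X_r(t)}{X_r(t-T_r)}\right)^{h},
\qquad y_j(t)=\sum_{r\ni j}x_r(t-T_{rj}).
\end{equation}
RCP has $h=0$. For $h>0$, a source extrapolates $\log X_r$ linearly by $h$ round-trip times.

Write $v_j=y_j-C_j$ for the rate mismatch. The queue $Q_j\ge0$ has a target $Q_j^0\ge0$, and
\begin{equation}\label{eq:link}
\dot Q_j=\begin{cases}v_j,&Q_j>0,\\ \max(v_j,0),&Q_j=0,\end{cases}
\qquad
\dot R_j=-\frac{R_j}{C_j}\Big(A_jv_j+B_j(Q_j-Q_j^0)\Big).
\end{equation}
The gains are computed from the moments
\[
m_{j,k}(t)=\frac{\sum_{r\ni j}x_r(t)T_r^k}{\sum_{r\ni j}x_r(t)}
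\]
of the round-trip times seen at the link. RCP uses \cite{dukkipati,bala}
\begin{equation}\label{eq:rcpgains}
A_j=\frac{\alpha}{m_{j,1}},\qquad B_j=\frac{\beta}{m_{j,1}^2},\qquad Q_j^0=0,
\end{equation}
where $\alpha$ and $\beta$ are protocol parameters.

The state consists of the queues and the history of the rates over a window of length $\bar\tau=3\max_rT_r$, with the supremum norm. The queue is the reflection at zero of $Q_j(0)+\int_0^tv_j$, and reflection is Lipschitz in the supremum norm. Hence local existence, uniqueness and Gronwall estimates hold as for ordinary delay equations.

As is usual in local analysis, links that are not bottlenecks are left out. An \emph{equilibrium} thus has constant rates $R_j>0$, with $y_j=C_j$ and $Q_j=Q_j^0$ for all $j$. Under proportional fairness we call it \emph{regular} if the link--route incidence matrix has full row rank. Under max-min fairness we call it regular if each route $r$ has a unique link $j(r)$ of smallest rate, and every link is $j(r)$ for some $r$.

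Fix a regular equilibrium. Let $\mu_j=1/R_j$ be the equilibrium price of link $j$, and let $\pi_r=\sum_{j\in r}\mu_j$. Let $u_j(t)=1/R_j(t)-\mu_j$. To first order, $v=-\cH u$, where $\cH$ is a finite sum of delays. Under proportional fairness its transfer matrix is
\begin{equation}\label{eq:H}
H_{jk}(s)=\sum_{r\ni j,k}\frac{x_r}{\pi_r}F(sT_r)\,e^{-s(T_{rj}+T_{kr})},
\qquad F(s)=1+h-he^{-s},
\end{equation}
and $H(0)$ is positive definite. Under max-min fairness the sum is restricted to routes with $j(r)=k$, and $\pi_r$ is replaced by $\mu_k$. If the links are ordered by increasing rate, $H$ is then triangular, and $H_{jj}(0)>0$.

\section{Local stability analysis of RCP}

\subsection{Without queue feedback}

For $\beta=0$ and $h=0$, the proportionally fair rates are locally stable at every regular equilibrium whenever $\alpha<\pi/2$ \cite{krv}. However, the equilibrium rates together with any constant queues then form a solution. A backlog that exists when the rates are in equilibrium is never removed, unless some capacity is held in reserve. The queue term is meant to remove it.

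\subsection{With queue feedback}

\begin{theorem}\label{thm:rcp}
Let $\alpha,\beta>0$ and $h=0$, and let the gains be given by \eqref{eq:rcpgains}. For either fairness criterion there is a network with two links and four routes whose regular equilibrium is unstable, however the round-trip times are split into forward and return delays. More precisely, some neighborhood of the equilibrium is left by every solution that starts with equilibrium rates, $Q_2(0)=0$, and a sufficiently small $Q_1(0)>0$.
\end{theorem}

In the example, most of the traffic on link 1 has a short round-trip time and is controlled by link 2. It makes the average round-trip time on link 1 small, but hardly responds to $R_1$. The queue gain acting on the remaining flows is then very large. A small queue causes a deep cut in the rate, the recovery overshoots slightly, and the overshoot builds a much larger queue.

\begin{proof}
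\emph{The network.} Let $p\in(0,1)$ be rational, let $\delta\in(0,1)$, and let $1/\varepsilon$ and $1/\eta$ be integers larger than one. These parameters will be chosen in the order $p,\delta,\varepsilon,\eta$. Let $n$ be a positive integer with $pn$ an integer. The routes are as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
Route & Links & Round-trip time & Equilibrium rate $x_r$\\
\hline
1 & 1 & $\delta$ & $(1-p)n$\\
2 & 1 & $1$ & $pn$\\
3 & 1, 2 & $\varepsilon p$ & $n/\varepsilon$\\
4 & 2 & $1$ & $n/\varepsilon$\\
\hline
\end{tabular}
\end{center}
Take $C_1=n+n/\varepsilon$, $C_2=2n/\varepsilon$, $n_1=(1-p)n$, $n_2=pn$ and $n_4=n/(\varepsilon\eta)$. Take $n_3=n_4$ for max-min fairness, and $n_3=(1+\eta)n_4$ for proportional fairness. Then $R_1=1$, $R_2=\eta$ is a regular equilibrium with the rates shown. At this equilibrium $m_{2,1}\ge1/2$ and $m_{1,1}=n\sigma/C_1$, where $\sigma=(1-p)\delta+2p$.

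Put $z=\log R_1$, $f=v_1/n$, $q=Q_1/n$ and $w=B_1Q_1/C_1$. Then $\dot z=-(nA_1/C_1)f-w$. The equilibrium values of $nA_1/C_1$ and $nB_1/C_1$ are
\[
a=\alpha/\sigma,\qquad \Lambda=\beta(1+1/\varepsilon)/\sigma^2 .
\]
Thus $a$ does not depend on $\varepsilon$, while $\Lambda$ can be made as large as we wish.

\medskip\noindent\emph{Step 1: the response to an impulse.}
Write $\cL z(t)=(1-p)z(t-\delta)+pz(t-1)$. Let $Z$ solve $\dot Z=-a\cL Z$, with $Z(0)=1$ and $Z=0$ for $t<0$, and put $Y=\cL Z$. For $\delta=0$, set $b_0=\alpha(1-p)/(2p)$ and $b_1=\alpha e^{b_0}/2$. The method of steps gives
\[
aY(t)=\begin{cases}b_0e^{-b_0t},&0\le t<1,\\
\big(b_0+b_1-b_0b_1(t-1)\big)e^{-b_0t},&1\le t<2.\end{cases}
\]
Fix $p$ so small that $b_0,b_1\ge4$. This function is positive up to $t_*=1+1/b_0+1/b_1\le3/2$, where it has a simple zero.

By Gronwall's inequality, passing from $\delta=0$ to a small $\delta>0$ changes $Z$ by $O(\delta)$ on $[0,2]$. So it changes $Y$ by $O(\delta)$ on $[\delta,2)$, and changes $\dot Y=-a\cL Y$ by $O(\delta)$ on compact subsets of $(1,2)$. We can therefore fix $\gamma,k_0>0$ with $[t_*-2\gamma,t_*+2\gamma]\subset(1,2)$, and then $\delta<\gamma/4$, so that
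\begin{equation}\label{eq:Y}
\begin{gathered}
Y=0\ \text{on }[0,\delta),\qquad Y\ge k_0\ \text{on }[\delta,t_*-\gamma/2],\\
\dot Y\le-k_0\ \text{on }[t_*-2\gamma,t_*+2\gamma],\qquad Y(t_*+\gamma/2)<0 .
\end{gathered}
\end{equation}
From now on, constants in $O(\cdot)$ depend only on $\alpha,\beta,p,\delta,\gamma,k_0$. Define
\[
k_1=k_0\delta^3/100,\qquad k_2=16\delta^2\sup_{[0,2]}|Y|,\qquad \kappa=\min(k_1/k_2,\,1/40).
\]

\medskip\noindent\emph{Step 2: reduction to link 1.}
Let
\[
U(t)=\sup_{s\le t}\ \max\left\{|z(s)|,\ \frac{|\log(R_2(s)/\eta)|}{\eta},\ \frac{Q_2(s)}{\eta C_2}\right\}.
\]
Near the equilibrium, the partial derivatives of $\log X_3$ with respect to $\log R_1$ and $\log R_2$ are at most $2\eta$ and $1$. Hence $x_3$ and $x_4$ deviate from equilibrium by a relative amount $O(\eta U)$. By \eqref{eq:link}, the last two quantities in the definition of $U$ change at rate $O(U)$. Also $f=\cL z+O(\eta U/\varepsilon+U^2)$, and the relative deviation of $m_{1,1}$ is $O(U)$. Given $\varepsilon$, we can thus choose $\eta$, and then a bounded neighborhood $\cN$ of the equilibrium, such that
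\[
\tfrac12\Lambda q\le w\le2\Lambda q,\qquad |f-\cL z|+|\dot z+a\cL z+w|\le\Lambda^{-2}U
\]
as long as the solution has remained in $\cN$.

Suppose, for a contradiction, that a solution of the stated kind remains in $\cN$ for ever. For $0\le t_0\le t\le t_0+2$, Gronwall's inequality and variation of constants give
\begin{align}
U(t)&=O\Big(U(t_0)+\int_{t_0}^tw\Big),\label{eq:U}\\
f(t)&=-\int_{t_0}^tY(t-s)w(s)\,ds+O\Big(U(t_0)+\Lambda^{-2}\int_{t_0}^tw\Big).\label{eq:f}
\end{align}
Say that there is a \emph{burst of size} $M>0$ at time $t_0$ if
\[
\int_{t_0}^{t_0+2\delta}w=M,\qquad \int_{t_0}^{t_0+\delta}w\ge\kappa M,\qquad q(t_0+2\delta)=0,\qquad U(t_0)\le\Lambda^{-1/2}M .
\]
In the next two steps $\Lambda$ is taken sufficiently large.

\medskip\noindent\emph{Step 3: each burst is followed by a larger one.}
Given a burst at $t_0$, put
\[
\varphi(t)=-\frac1M\int_0^{2\delta}Y(t-s)\,w(t_0+s)\,ds .
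\]
By \eqref{eq:Y}, we have $\varphi\le-\kappa k_0$ on $[2\delta,t_*-\gamma/2]$, $\dot\varphi\ge k_0$ on $[t_*-\gamma,t_*+2\gamma]$, and $\varphi(t_*+\gamma)>0$. So $\varphi$ has a unique zero $\hat t$ in $(t_*-\gamma/2,t_*+\gamma)$.

Let $t_1$ be the first time from $t_0+2\delta$ onward at which $f\ge0$. On $[t_0+2\delta,t_1]$ the queue is empty, so \eqref{eq:f} gives $f(t)=M\varphi(t-t_0)+O(\Lambda^{-1/2}M)$ there, for $t\le t_0+2$. It follows that $t_1=t_0+\hat t+O(\Lambda^{-1/2})$. Put $M'=\int_{t_1}^{t_1+2\delta}w$. On $[t_1,t_1+2\delta]$,
\begin{equation}\label{eq:f2}
f(t)=M\varphi(t-t_0)-\int_{t_1}^tY(t-s)w(s)\,ds+O\big(\Lambda^{-1/2}M+\Lambda^{-2}M'\big).
\end{equation}
The integral is non-negative, and $q(t_1)=0$. On this interval $q\le2\delta\sup f^+$, so $M'\le8\delta^2\Lambda\sup f^+$. Inserting \eqref{eq:f2} gives $M'\le k_2\Lambda M$. Consequently the error in \eqref{eq:f2} is $O(\Lambda^{-1/2}M)$, and $q=O(M)$ on the interval.

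For $0\le s<\delta$, the integral in \eqref{eq:f2} vanishes at $t=t_1+s$. Hence $f(t_1+s)\ge M(k_0s-O(\Lambda^{-1/2}))$, and $q(t_1+s)\ge M(k_0s^2/2-O(\Lambda^{-1/2}))$. Integrating,
\[
\int_{t_1}^{t_1+\delta/2}w\ \ge\ k_1\Lambda M\ \ge\ \kappa M'.
\]
By \eqref{eq:Y} and \eqref{eq:f2}, $f\le O(M)-k_0k_1\Lambda M$ on $[t_1+3\delta/2,t_1+2\delta]$. Since $q=O(M)$, this forces $q(t_1+2\delta)=0$. Finally, \eqref{eq:U} gives $U(t_1)=O(M)$, which is at most $\Lambda^{-1/2}M'$. So there is a burst at $t_1$, of size $M'\ge k_1\Lambda M\ge2M$.

\medskip\noindent\emph{Step 4: the first burst.}
Let $q_0=q(0)$ and $M=\int_0^{2\delta}w$. We have $U(0)=0$. By \eqref{eq:f}, $f\le O(\Lambda^{-2}M)$ on $[0,2\delta]$. Hence $q\le q_0+O(\Lambda^{-2}M)$ there, and so $M\le5\delta\Lambda q_0$. On $[0,\delta]$ we have $|f|=O(q_0/\Lambda)$, so $q\ge q_0/2$ and
\[
\int_0^{\delta/2}w\ge\delta\Lambda q_0/8\ge M/40 .
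\]
Then $f\le-k_0\delta\Lambda q_0/8+O(q_0/\Lambda)$ on $[3\delta/2,2\delta]$, and so $q(2\delta)=0$. Thus there is a burst at time $0$.

By Step 3 there are bursts of unbounded size. But $w$ is bounded on $\cN$, a contradiction.
\end{proof}

\section{Local stability analysis of general link laws}

Theorem~\ref{thm:rcp} exploits the use of the average round-trip time. A link might instead use the largest round-trip time that it sees, or a more elaborate filter, or information from nearby links. We now show that, under proportional fairness with positive queue targets, none of this restores scalability.

When $Q_j^0>0$, the deviation $q_j=Q_j-Q_j^0$ satisfies $\dot q_j=v_j$ near the equilibrium. Any linear time-invariant use of the two forms of feedback can then be written as $\hat u_j=K_j(s)\hat v_j$. A \emph{link law} assigns such a function $K_j$ to every link of every network with a regular equilibrium.

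Call two links adjacent if they share a route. A link law is \emph{local} if, for some fixed $\rho$, the function $K_j$ is determined by the isomorphism class of the following data:
\begin{itemize}
\item the links within distance $\rho$ of $j$, with their capacities, targets and equilibrium prices;
\item the routes through these links, with their numbers of flows, delays and equilibrium rates.
\end{itemize}
The dependence on these data is arbitrary.

A link law \emph{regulates the queue} if each $K_j$ is meromorphic near $s=0$, is real on the real axis, and has a pole of order at least two at $0$ with positive leading coefficient. Since $\hat u_j=sK_j\hat q_j$, this says that the law has integral action on the queue: a persistent excess over the target keeps raising the price. For example, \eqref{eq:link} with $B_j>0$ gives
\begin{equation}\label{eq:K}
K_j(s)=\frac{\mu_j}{C_j}\Big(\frac{A_j}{s}+\frac{B_j}{s^2}\Big).
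\end{equation}

We also allow a general source filter. In this section, $F$ in \eqref{eq:H} is any function that is analytic near $0$ and real on the real axis, with $F(0)=1$. We write $h=F'(0)$, which agrees with \eqref{eq:source}. A \emph{characteristic root} is a number $s$ at which $\operatorname{diag}(1/K_j(s))+H(s)$ is singular. It gives a solution of the linearized equations proportional to $e^{st}$.

\begin{theorem}\label{thm:local}
Consider proportional fairness with positive queue targets, and suppose that $h<1$. For every local link law that regulates the queue, there is a network whose regular equilibrium has a characteristic root with positive real part. In this network each route has at most two links, each link carries at most three routes, and there are only two distinct round-trip times.
\end{theorem}

At low frequency, links act as masses and routes as springs, and an uncompensated delay gives a spring negative damping. We attach one long route to the root of a large tree. In the slowest mode this route holds a fixed fraction of the potential energy. The links that know about it hold a vanishing fraction of the mass, so their caution has no effect.

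\begin{proof}
\emph{The network.} The links are the vertices of a complete binary tree of depth $L$. Each edge of the tree is a route, with four flows and round-trip time $1$. One further route, with one flow and round-trip time $T$, uses only the root. Take $T_{rj}=T_{jr}=T_r/2$ and $Q_j^0=1$ throughout. The capacities are $5$ at the root, $2$ at the leaves, and $6$ elsewhere.

Then $\mu_j\equiv1$ is an equilibrium, and $x_r/\pi_r=1$ on every route. It is regular, because a function on the links that sums to zero along every route vanishes at the root, and hence everywhere. Put
\[
g(s)=F(s)e^{-s},\qquad G(s)=F(sT)e^{-sT}.
\]

By symmetry, all links at depth $k$ have the same function $W_k=1/K_j$. Let $L\ge2\rho+4$. For $k\le\rho+1$, the function $W_k$ may depend on $T$, but not on $L$. For $k\ge\rho+2$ we have $W_k=V_{L-k}$, where the functions $V_i$ depend on neither $T$ nor $L$, and $V_i=V_{\rho+2}$ for $i\ge\rho+2$. Each $V_i$ is analytic near $0$, vanishes there to order at least two, and has a positive leading coefficient. Therefore
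\[
V(s):=\sum_{i\ge0}2^{-i}V_i(s)=\bar m\,s^\nu\big(1-\tau s+O(s^2)\big),
\]
where $\nu\ge2$ is the smallest of these orders, $\bar m>0$, and $\tau$ is real. None of these constants depends on $T$. Since $h<1$, we can fix $T$ such that
\[
\vartheta:=\tfrac12(1-h)(T+1)-\tau>0 .
\]

Now let $L\to\infty$; constants in $O(\cdot)$ do not depend on $L$. Put $\omega=(2^{L+1}\bar m)^{-1/\nu}$, and consider $|s|\le2\omega$. Then $2^{-L}=O(\omega^2)$ and $L\omega\to0$. Moreover,
\begin{equation}\label{eq:W}
W_k=O(\omega^2)\quad(k\le\rho+1),\qquad W_k=O(2^{-L})\quad(k\ge\rho+2),
\end{equation}
and
\[
S:=\sum_{k=0}^L2^kW_k=2^LV+O(\omega^2).
\]

\medskip\noindent\emph{The characteristic equation.}
We seek a null vector that equals $(-1)^kz_k$ at depth $k$. The equations are
\begin{align*}
W_Lz_L+g(z_L-z_{L-1})&=0,\\
W_kz_k+g(z_k-z_{k-1})+2g(z_k-z_{k+1})&=0\qquad(0<k<L),\\
W_0z_0+Gz_0+2g(z_0-z_1)&=0 .
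\end{align*}
Starting from $z_L=1$, define recursively
\[
I_i=\sum_{k\ge i}2^kW_kz_k\quad(0\le i\le L),\qquad z_{i-1}=z_i+2^{-i}I_i/g\quad(1\le i\le L).
\]
All the equations except the last then hold. The last becomes $\Delta(s)=0$, where $\Delta=z_0+I_0/G$ is analytic on $|s|\le2\omega$.

By \eqref{eq:W}, $\sum_k2^k|W_k|=O(1)$. So the step from $i$ to $i-1$ increases $\max|z_k|$ by a factor of at most $1+O(2^{-i})$. Hence all the $z_k$ and $I_i$ are $O(1)$, and $z_k=1+O(2^{-k})$. Using \eqref{eq:W} again,
\[
I_i-S=-\sum_{k<i}2^kW_k+\sum_{k\ge i}2^kW_k(z_k-1)=O\big(2^{i-L}+L\omega^2\big).
\]
It follows that $I_0=S+O(L\omega^2)$ and
\[
z_0=1+\frac1g\sum_{i=1}^L2^{-i}I_i=1+\frac Sg+O(L\omega^2).
\]
Since $1/g+1/G=2+(1-h)(T+1)s+O(s^2)$, we obtain, uniformly for $|\zeta|\le2$,
\[
\Delta(\omega\zeta)=1+\zeta^\nu(1+\vartheta\omega\zeta)+O(L\omega^2).
\]
The number $\zeta_0=e^{i\pi/\nu}$ is a simple zero of $1+\zeta^\nu$. By Rouch\'e's theorem, $\Delta(\omega\zeta)$ has a zero at
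\[
\zeta=\zeta_0-\vartheta\omega\zeta_0^2/\nu+O(L\omega^2).
\]
If $\nu\ge3$, then $\operatorname{Re}\zeta_0>0$. If $\nu=2$, then $\operatorname{Re}\zeta=\vartheta\omega/2+O(L\omega^2)$. In both cases $\operatorname{Re}\zeta>0$ for large $L$.
\end{proof}

\section{Local stability analysis with extrapolating sources}

We return to the non-linear model \eqref{eq:source}--\eqref{eq:link}, now with $h\ge1$. For $h=1$, a flow simply sends at rate $X_r(t)^2/X_r(t-T_r)$. We replace \eqref{eq:rcpgains} by
\begin{equation}\label{eq:newgains}
A_j=\frac{\alpha}{m_{j,1}},\qquad B_j=\frac{\beta}{\sqrt{m_{j,1}\,m_{j,3}}}.
\end{equation}
A router can compute these gains from the round-trip times that RCP packets already carry. When all flows on a link have the same round-trip time, they are the gains of RCP.

\begin{theorem}\label{thm:positive}
Let $h\ge1$ and $\alpha>0$, let the gains be given by \eqref{eq:newgains}, and suppose that
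\begin{equation}\label{eq:cond}
0<\beta<\sqrt{\frac{\alpha}{h}}\,\Big(1-\frac85h\alpha\Big).
\end{equation}
Then, for either fairness criterion, every regular equilibrium of every network is locally exponentially stable. This holds for all delays and all queue targets $Q_j^0\ge0$.
\end{theorem}

\noindent\emph{Numerical example.} For $h=1$ and $\alpha=0.4$, the upper bound in \eqref{eq:cond} is $0.2276\ldots$. So the values $\alpha=0.4$, $\beta=0.226$ proposed in \cite{katabi} are covered.

\medskip
The law \eqref{eq:K} with the gains \eqref{eq:newgains} is local and regulates the queue. Theorems~\ref{thm:local} and~\ref{thm:positive} therefore give the following.

\begin{corollary}
Consider proportional fairness, positive queue targets and the source rule \eqref{eq:source}. There is a local link law that regulates the queue and is linearly stable at every regular equilibrium of every network if and only if $h\ge1$.
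\end{corollary}

When a target is zero, the equilibrium lies on the boundary $Q_j=0$, and a linearization is not available. We keep the reflection and linearize everything else. Let $D_j=\mu_j/C_j$. Let $A$, $B$ and $D$ be the diagonal matrices of equilibrium values. For $0\le\lambda\le1$, put $\cH_\lambda=(1-\lambda)I+\lambda\cH$, and consider
\begin{equation}\label{eq:hom}
\dot u=D(Av+Bq),\qquad v=-\cH_\lambda u,\qquad \dot q=v+l .
\end{equation}
Here $l_j=\max(-v_j,0)$ when $Q_j^0=0$ and $q_j=0$, and $l_j=0$ otherwise. The case $\lambda=1$ is the first-order approximation of our model. Almost everywhere,
\begin{equation}\label{eq:comp}
l_jq_j=0,\qquad l_j\dot q_j=0,\qquad\text{and hence}\qquad v_j^2=\dot q_j^2+l_j^2 .
\end{equation}

\subsection{An energy estimate}

In this subsection $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, hats denote unitary Fourier transforms, and $c=8/5$. Constants in $O(\cdot)$ may depend on the network and the gains, but not on $\lambda$.

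\begin{lemma}\label{lem:energy}
Assume the hypotheses of Theorem~\ref{thm:positive}. Let $u,\dot u,q,\dot q,l,f_1,f_2$ be square integrable on $\mathbb R$. Suppose that $v=\dot q-l$, that \eqref{eq:comp} holds, and that
\[
\dot u=D(Av+Bq)+f_1,\qquad v=-\cH_\lambda u+f_2 .
\]
Then $\|u\|+\|\dot u\|+\|q\|+\|\dot q\|=O(\phi)$, where $\phi=\|f_1\|+\|f_2\|$.
\end{lemma}

\begin{proof}
We begin with proportional fairness, and first show that
\begin{equation}\label{eq:obs}
\|u\|+\|\dot u\|+\|q\|+\|\dot q\|=O(\|v\|+\phi).
\end{equation}
By \eqref{eq:comp}, $\|\dot q\|\le\|v\|$. Since $H(0)$ is positive definite, there is $\omega_0>0$ such that $(1-\lambda)I+\lambda H(i\omega)$ has a uniformly bounded inverse for $|\omega|\le\omega_0$. At these frequencies the second equation bounds $\hat u$, and the first then bounds $\hat q$, because $B$ is invertible. For $|\omega|>\omega_0$ we have $|\hat q|\le|\omega\hat q|/\omega_0$, and the first equation bounds $\omega\hat u$ and $\hat u$. This proves \eqref{eq:obs}.

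It remains to bound $\|v\|$. Write $E=\phi(\|v\|+\phi)$. We evaluate $\int v\cdot\dot u$ in two ways. As $\int v_jq_j=\int\dot q_jq_j-\int l_jq_j=0$, the first equation gives
\begin{equation}\label{eq:one}
\int v\cdot\dot u=\sum_jD_jA_j\|v_j\|^2+O(E).
\end{equation}
As $\int u\cdot\dot u=0$, the second equation and \eqref{eq:obs} give
\begin{equation}\label{eq:two}
\int v\cdot\dot u=-\lambda\int\omega\operatorname{Im}\big(\hat u^*H(i\omega)\hat u\big)\,d\omega+O(E).
\end{equation}
Because $T_{rj}=T_r-T_{jr}$, formula \eqref{eq:H} yields
\[
-\omega\operatorname{Im}\big(\hat u^*H(i\omega)\hat u\big)
=\sum_r\frac{x_r}{\pi_r}\,|\omega|\,\psi(|\omega|T_r)\,\Big|\sum_{j\in r}e^{-i\omega T_{jr}}\hat u_j\Big|^2,
\]
where $\psi(\theta)=(1+h)\sin\theta-h\sin2\theta$. We claim that
\begin{equation}\label{eq:psi}
\psi(\theta)\le h\min(\theta^3,c\theta)\qquad(\theta\ge0).
\end{equation}
For $\theta\ge\pi$, this follows from $\psi\le3h$. For $0\le\theta\le\pi$, the hypothesis $h\ge1$ gives
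\[
\psi(\theta)=(1-h)\sin\theta+8h\sin^3\tfrac\theta2\cos\tfrac\theta2\le8h\sin^3\tfrac\theta2\cos\tfrac\theta2 .
\]
The claim follows from $\sin\frac\theta2\le\frac\theta2$ and $\sin^2\frac\theta2\cos\frac\theta2\le2/(3\sqrt3)<2/5$.

By the Cauchy--Schwarz inequality, $|\sum_{j\in r}e^{-i\omega T_{jr}}\hat u_j|^2\le\pi_r\sum_{j\in r}|\hat u_j|^2/\mu_j$. Also $\sum_{r\ni j}x_rT_r^k=C_jm_{j,k}$. Put $\chi_j(\omega)=\min(m_{j,3}\omega^2,\,c\,m_{j,1})$. Then \eqref{eq:two} and \eqref{eq:psi} give
\begin{equation}\label{eq:three}
\int v\cdot\dot u\le\sum_j\frac h{D_j}\int\chi_j|\omega\hat u_j|^2+O(E)
=\sum_jhD_j\int\chi_j|A_j\hat v_j+B_j\hat q_j|^2+O(E).
\end{equation}

We expand the last square. For the two diagonal terms,
\[
A_j^2\int\chi_j|\hat v_j|^2\le\frac{c\alpha^2}{m_{j,1}}\|v_j\|^2,\qquad
B_j^2\int\chi_j|\hat q_j|^2\le\frac{\beta^2}{m_{j,1}}\|\dot q_j\|^2 .
\]
In the cross term, substitute $\hat v_j=i\omega\hat q_j-\hat l_j$. The first part contributes nothing to the real part. Since $\chi_j\le|\omega|\sqrt{c\,m_{j,1}m_{j,3}}$, the second part contributes at most $2\alpha\beta\sqrt c\,\|l_j\|\,\|\dot q_j\|/m_{j,1}$.

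Put $d=\alpha/h-c\alpha^2$. Comparing \eqref{eq:one} with \eqref{eq:three}, and using $\|v_j\|^2=\|\dot q_j\|^2+\|l_j\|^2$, we get
\[
\sum_j\frac{hD_j}{m_{j,1}}\Big((d-\beta^2)\|\dot q_j\|^2-2\alpha\beta\sqrt c\,\|\dot q_j\|\,\|l_j\|+d\,\|l_j\|^2\Big)\le O(E).
\]
The quadratic form in brackets has determinant $d^2-\alpha\beta^2/h$. Condition \eqref{eq:cond} says exactly that $0<\beta<d\sqrt{h/\alpha}$. So the form is positive definite, and $\|v\|^2=O(E)$. Hence $\|v\|=O(\phi)$, and \eqref{eq:obs} completes the proof in this case.

Under max-min fairness, $H$ is triangular, and
\[
H_{jj}(s)=\sum_{r:\,j(r)=j}\frac{x_r}{\mu_j}F(sT_r)e^{-sT_r}.
\]
The argument above applies to link $j$ alone, since $H_{jj}(0)>0$ and $\sum_{r:\,j(r)=j}x_rT_r^k\le C_jm_{j,k}$. Apply it to the links in order of increasing rate, and include the terms from earlier links in $f_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}

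Let $\Phi_\lambda(t)$ be the semiflow of \eqref{eq:hom}, and write $|\xi|$ for the supremum norm of a state $\xi$. Reflection is Lipschitz, so Gronwall's inequality gives, on any bounded time interval,
\begin{equation}\label{eq:lip}
|\Phi_\lambda(t)\xi|=O(|\xi|),\qquad|\Phi_\lambda(t)\xi-\Phi_{\lambda'}(t)\xi|=O(|\lambda-\lambda'|\,|\xi|).
\end{equation}
Call $\lambda$ \emph{good} if every solution of \eqref{eq:hom} has $u,q\in L^2(0,\infty)$.

The value $\lambda=0$ is good. Indeed, then $v=-u$ and the links decouple. The function $u_j^2+D_jB_jq_j^2$ has derivative $-2D_jA_ju_j^2$. So $u_j$ and $q_j$ are bounded, and $u_j$ and $\dot q_j$ are square integrable. Since $q_ju_j=-q_j\dot q_j$,
\[
D_jB_j\int_0^tq_j^2=\int_0^tq_j(\dot u_j+D_jA_ju_j)=\Big[q_ju_j-\tfrac12D_jA_jq_j^2\Big]_0^t-\int_0^t\dot q_ju_j ,
\]
and the right-hand side is bounded in $t$.

Now let $\lambda$ be good, and consider the solution starting from $\xi$. By \eqref{eq:hom} and \eqref{eq:comp}, $\dot u$, $\dot q$ and $l$ are also square integrable. Multiply $u$, $q$ and $l$ by a fixed smooth function that is $0$ for $t\le0$ and $1$ for $t\ge1$, and redefine $v$ as $\dot q-l$. This preserves \eqref{eq:comp}. The new functions satisfy the hypotheses of Lemma~\ref{lem:energy}, with $f_1$ and $f_2$ supported in $[0,1+\bar\tau]$ and of size $O(|\xi|)$.

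The supremum of a function on a window is bounded by a constant times the $L^2$ norms of the function and its derivative on that window. So, with $N(t)=|\Phi_\lambda(t)\xi|$, the lemma and \eqref{eq:lip} give
\[
\int_0^\infty N(t)^2\,dt=O(|\xi|^2).
\]
By \eqref{eq:lip}, $N(t)^2=O(\int_{t-1}^tN^2)$ for $t\ge1$. Hence $N(t)=O(|\xi|)$ for all $t\ge0$. Restarting the solution at time $s$ gives $N(t)=O(N(s))$ for all $s\le t$. Therefore
\[
tN(t)^2=O\Big(\int_0^tN^2\Big)=O(|\xi|^2).
\]
Thus there is a time $t_0$, the same for all good $\lambda$, such that
\begin{equation}\label{eq:contract}
|\Phi_\lambda(t_0)\xi|\le|\xi|/4\qquad\text{for all }\xi .
\end{equation}
By \eqref{eq:lip}, every $\lambda'$ within a fixed distance of a good $\lambda$ satisfies $|\Phi_{\lambda'}(t_0)\xi|\le|\xi|/2$. Its solutions decay exponentially, so $\lambda'$ is good. After finitely many steps we reach $\lambda=1$, and \eqref{eq:contract} holds there.

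Finally, near a regular equilibrium the loads and the gains are smooth functions of the delayed rates, and queues with positive targets remain positive. So the non-linear model differs from \eqref{eq:hom} with $\lambda=1$ only by quadratic terms in the equations for $\dot u$ and $v$. By the Lipschitz property of reflection and Gronwall's inequality, its solution from a small state $\xi$ is within $O(|\xi|^2)$ of $\Phi_1(t)\xi$ on $[0,t_0]$. It is therefore $O(|\xi|)$ on this interval, and has norm at most $|\xi|/2$ at time $t_0$. Iteration gives local exponential stability. \qed

\section{Conclusions}

On networks with heterogeneous delays, and with the queue modeled as a state variable, local stability alone separates the two designs of RCP. Proportionally fair RCP without queue feedback is scalable, whereas RCP with queue feedback is not scalable for any gains. This supports the recommendation of \cite{source} for the protocol as it stands. Under proportional fairness with positive queue targets, no local linear law that regulates the queue can repair the defect at the routers alone. Queue feedback need not be abandoned, however. If sources extrapolate by one round-trip time and routers use the gains \eqref{eq:newgains}, then full utilization, regulated queues and scalable local stability are compatible.

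These results concern the fluid model without queueing delay, and not the small-buffer approximation. The unstable networks may need a wide spread of round-trip times. Those in Theorem~\ref{thm:local} are also large, and their instability grows slowly. Theorem~\ref{thm:local} does not cover max-min fairness, zero queue targets, or laws that are not meromorphic at the origin. In particular, it remains open whether some local law with a zero target is scalable under proportional fairness without extrapolation. Theorem~\ref{thm:positive} is local, and its decay rate depends on the network. The response of the modified protocol to large disturbances and to packet-level noise remains to be studied.

\end{document}
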